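\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{cite}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bb}{\mathbf b}
\newcommand{\Sym}{\operatorname{S}}

\begin{document}
\title[linear spaces of nondegenerate tensors]{Linear spaces of tensors whose nonzero Z-eigenvectors or singular vector tuples are nondegenerate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The real diagonal tensors of order $k\geq3$ form a linear space in which every Z-eigenvector with nonzero Z-eigenvalue, of every member, is nondegenerate. We ask how large a linear space of real symmetric tensors of order $k$ and dimension $n$ with this property can be. We prove that its largest possible dimension is (i) exactly $n$ if $k=3$, (ii) exactly $\lfloor (n+1)^2/4\rfloor$ for every $k\geq 6$, and (iii) between $\lfloor n^2/4\rfloor$ and $\lfloor (n+1)^2/4\rfloor$ if $k=4$ or $5$. For singular vector tuples with nonzero singular value of real $n\times\dots\times n$ tensors, the corresponding dimension lies between $3n-6$ and $3n-2$ in order three, and grows quadratically with $n$ in each fixed higher order.
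\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
The Z-eigenvectors and singular vector tuples of a real tensor, introduced by Qi \cite{Q-05} and Lim \cite{L-05}, are the critical points of the associated form on a sphere or on a product of spheres. Whether these critical points are nondegenerate matters for the speed of the algorithms that compute them. For instance, nondegeneracy is the key to the linear convergence of the higher order power method proved by Hu and Li \cite{HL-18}.

Two kinds of nondegeneracy theorems were obtained in \cite{HL-18} for singular vector tuples, and by Hu \cite{H-21} for Z-eigenvectors. The first kind concerns a generic tensor. The second kind says that for an orthogonally decomposable tensor, every critical point with nonzero critical value is nondegenerate. The critical points of these tensors are known explicitly \cite{R-16,RS-16}, and the topology of the sublevel sets in the symmetric case with positive weights was recently computed in \cite{S-26}.

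The second kind of theorem puts no condition on the weights of the decomposition. Once an orthonormal basis is fixed, it therefore provides a whole \emph{linear space} of tensors without a single exceptional member. We call such a space \emph{nondegenerate}. How large can a nondegenerate space be, and is the space of diagonal tensors a largest one? The genericity theorems give no information on this, and to our knowledge the question has not been considered.

Let $d(n,k)$ be the largest dimension of a nondegenerate space of real symmetric tensors of order $k\geq3$ and dimension $n$. Hu's theorem gives $d(n,k)\geq n$, while the ambient space has dimension $\binom{n+k-1}{k}$. Our main result is
\begin{equation*}
\boxed{\ d(n,3)=n,\qquad\qquad d(n,k)=\Big\lfloor\frac{(n+1)^2}{4}\Big\rfloor\quad\text{for all }k\geq 6.\ }
\end{equation*}
Thus the diagonal tensors are optimal in order three and far from optimal in high order, and the answer stops growing with the order. For $k=4,5$ we do not find the exact value for all $n$. We prove $\lfloor n^2/4\rfloor\leq d(n,k)\leq\lfloor (n+1)^2/4\rfloor$, which determines it asymptotically. The upper bound is attained for $k=5$ and $n=2,4,8,16$, and it is not attained for $k=4$ and $n=3$.

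The closest earlier questions concern matrices. Lax \cite{L-82} and Friedland, Robbin and Sylvester \cite{FRS-84} studied linear spaces of matrices whose nonzero members have simple eigenvalues. Friedland and Loewy \cite{FL-76} showed that for $n\geq3$, every $n$-dimensional space of real symmetric $n\times n$ matrices contains a nonzero matrix whose largest eigenvalue is multiple. Rubei \cite{R-22} showed that an affine space of nonsingular real symmetric $n\times n$ matrices has dimension at most $\lfloor n^2/4\rfloor$. Applied to Hessians, her result restricts the second order Taylor expansions of a nondegenerate space at one Z-eigenvector. It does not see the forms that vanish there to order three, so it does not bound $d(n,k)$. Our upper bound comes instead from a continuation argument which compares two Z-eigenvectors and uses the compactness of the sphere. It is followed by an induction modelled on the theory of higher secant varieties \cite{Z-93}.

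Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:z} treats Z-eigenvectors: the upper bound is proved in Section~\ref{sec:upper}, order three is settled in Section~\ref{sec:cubic}, large spaces are constructed in Section~\ref{sec:construction}, and $d(3,4)$ is computed in Section~\ref{sec:quartic}. In Section~\ref{sec:singular} we show that the jump from linear to quadratic growth also occurs for singular vector tuples. Section~\ref{sec:final} lists what remains open.

\section{Preliminaries}\label{sec:notation}
Throughout, $k\geq3$, all tensors and vectors are real, $\|\cdot\|$ is the Euclidean norm, and $\Sph^{n-1}$ is the unit sphere of $\R^n$. We identify a symmetric tensor $\mathcal A\in\Sym(\otimes^k\R^n)$ with the form $f(\x)=\langle\mathcal A,\x^{\otimes k}\rangle$ of degree $k$. We write $\nabla f$ and $\nabla^2f$ for its Euclidean gradient and Hessian, and put $\|f\|_\infty:=\max_{\x\in\Sph^{n-1}}|f(\x)|$. Euler's identities
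\[
\langle\nabla f(\x),\x\rangle=kf(\x),\qquad \nabla^2f(\x)\x=(k-1)\nabla f(\x)
\]
will be used freely.

A \textit{Z-eigenvector} of $f$ is a critical point $\x$ of $f$ on $\Sph^{n-1}$, and $f(\x)$ is its \textit{Z-eigenvalue}. As in \cite{H-21}, it is called a \textit{nonzero Z-eigenvector} if $f(\x)\neq0$, and \textit{nondegenerate} if the Riemannian Hessian of $f$ on $\Sph^{n-1}$ is nonsingular at $\x$.

\begin{definition}[Nondegenerate Spaces]\label{def:space}
A linear subspace $L\subseteq\Sym(\otimes^k\R^n)$ is nondegenerate if every nonzero Z-eigenvector of every $f\in L$ is nondegenerate. The largest dimension of such a subspace is denoted by $d(n,k)$.
\end{definition}

A subspace of a nondegenerate space is nondegenerate. By \cite[Theorem~4.7]{H-21}, the span of $x_1^k,\dots,x_n^k$ is nondegenerate, so
\begin{equation}\label{eq:diagonal}
d(n,k)\geq n.
\end{equation}
The next lemma is a variant of \cite[Proposition~4.6]{H-21}.

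\begin{lemma}[Fixed Points of the Gradient]\label{lem:criterion}
Let $f\in\Sym(\otimes^k\R^n)$. The map $\y\mapsto\y/\|\y\|$ is a bijection from the nonzero solutions of $\nabla f(\y)=\y$ to the Z-eigenvectors of $f$ with positive Z-eigenvalue. At such a solution, the matrix $H:=\nabla^2f(\y)-I$ satisfies $H\y=(k-2)\y$, and its restriction to $\y^\perp$ is a positive multiple of the Riemannian Hessian at $\y/\|\y\|$. Consequently, a linear space $L$ is nondegenerate if and only if $\nabla^2f(\y)-I$ is nonsingular whenever $f\in L$ and $\nabla f(\y)=\y\neq\mathbf 0$.
\end{lemma}

\begin{proof}
A unit vector $\x$ is a Z-eigenvector with Z-eigenvalue $\lambda$ if and only if $\nabla f(\x)=k\lambda\x$. The Riemannian Hessian is then the restriction of $\nabla^2f(\x)-k\lambda I$ to $\x^\perp$. For $s>0$, the vector $\y=s\x$ solves $\nabla f(\y)=\y$ if and only if $\x$ is a Z-eigenvector and $s^{k-2}k\lambda=1$. In this case $H=(\nabla^2f(\x)-k\lambda I)/(k\lambda)$, and $H\y=(k-2)\y$ by Euler's identity. Negative Z-eigenvalues are covered by passing from $f$ to $-f$.
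\end{proof}

We will also use the following fact, which underlies the nonsingularity of quasidefinite matrices \cite{V-95}. It is immediate from Sylvester's law of inertia.

\begin{lemma}[Quasidefinite Forms]\label{lem:quasi}
A quadratic form on a direct sum $P\oplus Q$ of finite dimensional real vector spaces which is positive definite on $P$ and negative definite on $Q$ is nonsingular.
\end{lemma}

For a linear space $L\subseteq\Sym(\otimes^k\R^n)$ and a point $\x\in\R^n$, let
\[
L_\x:=\{g\in L\mid\nabla g(\x)=\mathbf 0\},\qquad \rho_L(\x):=\dim L-\dim L_\x,\qquad r(L):=\max_{\x\in\R^n}\rho_L(\x).
\]
Every $g\in L_\x$ vanishes at $\x$. The number $\rho_L(\x)$ is the dimension of $\{\nabla f(\x)\mid f\in L\}$, that is, the rank at $\x$ of the Jacobian matrix of a basis of $L$. Hence $r(L)\leq n$. The function $\rho_L$ is lower semicontinuous, is invariant under nonzero scalings of $\x$, and equals $r(L)$ on a dense open subset of $\R^n$.

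\section{Z-Eigenvectors}\label{sec:z}
This section is devoted to the following theorem.

\begin{theorem}[Largest Nondegenerate Spaces]\label{thm:main}
Let $n\geq1$.
\begin{enumerate}[(i)]
\item $d(n,3)=n$.
\item $d(n,k)=\lfloor(n+1)^2/4\rfloor$ if $k\geq6$, and also if $k=5$ and $n\in\{2,4,8,16\}$.
\item $\lfloor n^2/4\rfloor\leq d(n,k)\leq\lfloor(n+1)^2/4\rfloor$ if $k\in\{4,5\}$.
\end{enumerate}
\end{theorem}

The upper bounds are Theorems~\ref{thm:upper} and \ref{thm:cubic}. The lower bounds are \eqref{eq:diagonal} and Theorem~\ref{thm:construction}. The case $n=1$ is trivial, and we assume $n\geq2$ from now on.

\subsection{The Upper Bound}\label{sec:upper}
Let $L$ be a nondegenerate space, and let
\[
\mathcal E:=\{(f,\x)\in L\times\Sph^{n-1}\mid \x\text{ is a Z-eigenvector of }f\text{ and }f(\x)>0\}.
\]
By the implicit function theorem, $\mathcal E$ is locally the graph of a smooth map $f\mapsto\x(f)$. So $\mathcal E$ is a smooth manifold, and the projection $\mathcal E\to L$ is a local diffeomorphism. This projection need not be a covering, because a Z-eigenvalue may tend to zero. However, a Z-eigenvector can be followed over a distance that depends only on its Z-eigenvalue.

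\begin{lemma}[Continuation]\label{lem:continuation}
Let $(f,\x)\in\mathcal E$ and $e\in L$ with $\|e\|_\infty<f(\x)$. There is a unique smooth path $(f+\tau e,\x_\tau)$, $0\leq\tau\leq1$, in $\mathcal E$ starting at $(f,\x)$. The value $\Gamma(f,\x;e)$ of $\x_\tau$ at $\tau=1$ depends continuously on $(f,\x,e)$, and $\Gamma(f,\x;0)=\x$.
\end{lemma}

\begin{proof}
The constant vector field $e$ on $L$ lifts to a smooth vector field on $\mathcal E$, which depends linearly on $e$. The path in question is its integral curve through $(f,\x)$. Since $\x_\tau$ is a critical point of $f+\tau e$ on the sphere,
\[
\frac{d}{d\tau}\big[(f+\tau e)(\x_\tau)\big]=e(\x_\tau)\geq-\|e\|_\infty.
\]
For $0\leq\tau\leq1$, the curve is therefore confined to the set of pairs $(g,\y)$ such that $g$ lies on the segment from $f$ to $f+e$, the vector $\y$ is a Z-eigenvector of $g$, and $g(\y)\geq f(\x)-\|e\|_\infty>0$. This is a compact subset of $\mathcal E$, so the curve exists on all of $[0,1]$. The remaining claims follow from the uniqueness of integral curves and their continuous dependence on initial values and parameters.
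\end{proof}

The next lemma is the main step. The form $h$ in it is an arbitrary member of $L$, and need not be close to $f_1$.

\begin{lemma}[Separation]\label{lem:separation}
Every $(f_1,\x_1)\in\mathcal E$ has a neighborhood $U$ in $\mathcal E$ with the following property. If $(f_2,\x_2)\in U$ with $\x_2\neq\x_1$, and if both $\x_1$ and $\x_2$ are Z-eigenvectors of some $h\in L$, then $h(\x_1)=h(\x_2)=0$.
\end{lemma}

\begin{proof}
Let $U$ be the graph of the smooth map $f\mapsto\x(f)$ with $\x(f_1)=\x_1$ over a ball $\|f-f_1\|_\infty<\epsilon$. We take $\epsilon$ so small that $f(\x(f))>\epsilon$ on this ball. For $(f_2,\x_2)\in U$, the segment between $f_1$ and $f_2$ lifts to $U$, and hence
\[
\|f_2-f_1\|_\infty<\min\{f_1(\x_1),f_2(\x_2)\},\quad \Gamma(f_1,\x_1;f_2-f_1)=\x_2,\quad \Gamma(f_2,\x_2;f_1-f_2)=\x_1.
\]
Only these relations will be used, and they are symmetric in the two indices. So if the conclusion fails, we may assume $h(\x_1)>0$, after exchanging the indices and changing the sign of $h$ if necessary.

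For $s\in[0,1]$ and $i=1,2$, put $f_{i,s}:=(1-s)f_i+sh$. Then $\x_i$ is a Z-eigenvector of $f_{i,s}$, and
\[
\|f_{2,s}-f_{1,s}\|_\infty=(1-s)\|f_2-f_1\|_\infty<(1-s)f_1(\x_1)+sh(\x_1)=f_{1,s}(\x_1).
\]
By Lemma~\ref{lem:continuation}, the vector
\[
\y(s):=\Gamma(f_{1,s},\x_1;f_{2,s}-f_{1,s})
\]
is defined and continuous for $s\in[0,1]$, and it is a nonzero Z-eigenvector of $f_{2,s}$. We have $\y(0)=\x_2$ and $\y(1)=\Gamma(h,\x_1;0)=\x_1$.

The set $J:=\{s\in[0,1]\mid\y(s)=\x_2\}$ is closed and contains $0$. If $s_0\in J$, then $\x_2$ is a nonzero, hence nondegenerate, Z-eigenvector of $f_{2,s_0}$. For $s$ near $s_0$, the form $f_{2,s}$ thus has only one Z-eigenvector in a fixed small neighborhood of $\x_2$. Both $\x_2$ and $\y(s)$ are such Z-eigenvectors, so $s\in J$. Hence $J$ is also open, and $J=[0,1]$. This gives $\x_1=\x_2$, a contradiction.
\end{proof}

\begin{proposition}[Rank Drop]\label{prop:drop}
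Let $L$ be a nondegenerate space with $r:=r(L)\geq2$. Then there is $\x_1\in\Sph^{n-1}$ such that $\rho_L(\x_1)=r$ and $r(L_{\x_1})\leq r-2$.
\end{proposition}

\begin{proof}
We first choose $\x_1$. Take $\theta_1,\dots,\theta_r\in L$ whose gradients are linearly independent at some point, and let $\Theta:=(\theta_1,\dots,\theta_r):\R^n\to\R^r$. The image of $\Theta$ has nonempty interior. By Sard's theorem, the set $C$ of nonzero regular values of $\Theta$ lying in this image has positive measure. Given $\mathbf c\in C$, let $\y\neq\mathbf 0$ be a point of least norm in the closed set $\Theta^{-1}(\mathbf c)$. By the Lagrange multiplier rule, $\y=\nabla f(\y)$ for some linear combination $f$ of $\theta_1,\dots,\theta_r$. Then $(f,\y/\|\y\|)\in\mathcal E$. Thus $C$ is contained in the image of the smooth map
\[
\Psi:\mathcal E\times(0,\infty)\to\R^r,\qquad\Psi(f,\x,t):=\Theta(t\x)=t^k\Theta(\x).
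\]
By Sard's theorem again, $\Psi$ is a submersion at some point $(f_1,\x_1,t_1)$. By homogeneity we may take $t_1=1$. In particular, $\Theta$ is a submersion at $\x_1$, and $\rho_L(\x_1)=r$. Put $K:=L_{\x_1}$, and let $U$ be the neighborhood of $(f_1,\x_1)$ given by Lemma~\ref{lem:separation}.

We next find a pair
\begin{equation}\label{eq:second}
(f_2,\x_2)\in U\quad\text{with}\quad\x_2\neq\x_1\quad\text{and}\quad\rho_K(\x_2)=r(K).
\end{equation}
Let $V\subseteq\R^n$ be a neighborhood of $\x_1$ which is a box in a coordinate system whose first $r$ coordinates are $\theta_1,\dots,\theta_r$. Since $r(L)=r$, the differential of each $g\in L$ is a linear combination of $d\theta_1,\dots,d\theta_r$ at every point of $V$. So $g$ is a smooth function of $\Theta$ on $V$. It follows that, for $\y\in V$, the number $\rho_K(\y)$ depends only on $\Theta(\y)$.

Let $W\subseteq U\times(0,\infty)$ be a neighborhood of $(f_1,\x_1,1)$ on which $t\x\in V$. Then $\Psi(W)$ is a neighborhood of $\Theta(\x_1)$. Each of the conditions
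\[
\rho_K(\y)=r(K),\qquad\Theta(\y)\notin\R\,\Theta(\x_1)
\]
defines a nonempty Zariski open subset of $\R^n$, the second one because $r\geq2$. Hence both hold at some $\y\in V$ with $\Theta(\y)\in\Psi(W)$. Write $\Theta(\y)=\Theta(t\x_2)$ with $(f_2,\x_2,t)\in W$. The first condition gives $\rho_K(\x_2)=\rho_K(t\x_2)=\rho_K(\y)=r(K)$, and the second gives $\x_2\neq\x_1$. This proves \eqref{eq:second}.

Finally, we claim that $f_1$ and $f_2$ are linearly independent modulo $L_{\x_1}+L_{\x_2}$. A linear relation can be written as
\[
h:=a_1f_1+g_1=a_2f_2+g_2\qquad\text{with }a_i\in\R\text{ and }g_i\in L_{\x_i}.
\]
Then $\x_i$ is a Z-eigenvector of $h$, and $h(\x_i)=a_if_i(\x_i)$, for $i=1,2$. Since $f_i(\x_i)>0$, Lemma~\ref{lem:separation} yields $a_1=a_2=0$, as claimed. Therefore
\[
r(K)=\rho_K(\x_2)=\dim(L_{\x_1}+L_{\x_2})-\dim L_{\x_2}\leq\dim L-2-\dim L_{\x_2}\leq r-2.\qedhere
\]
\end{proof}

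\begin{theorem}[A Bound Independent of the Order]\label{thm:upper}
Every nondegenerate space $L\subseteq\Sym(\otimes^k\R^n)$ satisfies
\[
\dim L\leq\Big\lfloor\frac{(r(L)+1)^2}{4}\Big\rfloor\leq\Big\lfloor\frac{(n+1)^2}{4}\Big\rfloor.
\]
\end{theorem}

\begin{proof}
We use induction on $r=r(L)$. If $r=0$, then $L=\{0\}$. Let $r=1$, and take $f,g\in L$ with $f\neq0$. At each point where $f$ does not vanish, $\nabla g$ is a multiple of $\nabla f$, and the factor is $g/f$ by Euler's identity. So $\nabla(g/f)=\mathbf 0$ there, and the polynomial $g$ is a constant multiple of $f$. Hence $\dim L=1$.

For $r\geq2$, take $\x_1$ as in Proposition~\ref{prop:drop}. The space $L_{\x_1}$ is nondegenerate, so the induction hypothesis gives
\[
\dim L=r+\dim L_{\x_1}\leq r+\Big\lfloor\frac{(r-1)^2}{4}\Big\rfloor=\Big\lfloor\frac{(r+1)^2}{4}\Big\rfloor.\qedhere
\]
\end{proof}

Geometrically, passing from $L$ to $L_{\x_1}$ is a tangential projection of the variety parametrized by $L$, and Proposition~\ref{prop:drop} says that this variety has secant defect at least two. The sum $r+(r-2)+(r-4)+\cdots$ is the one that appears in Zak's bound for smooth varieties of secant defect two \cite{Z-93}. Our varieties may be singular. The induction works because nondegeneracy passes to subspaces.

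\subsection{Third Order Tensors}\label{sec:cubic}
In order three, a better bound is obtained from local maxima. Let $L$ be a nondegenerate space, for the moment of any order. We call $\x\neq\mathbf 0$ a \textit{peak} of $f\in L$ if $\nabla f(\x)=\x$ and $H:=\nabla^2f(\x)-I$ is negative definite on $\x^\perp$. A peak of $L$ is a peak of one of its members. If $f\in L$ is nonzero, then $f$ or $-f$ has a positive maximum on the sphere. This maximum is nondegenerate, so it gives a peak by Lemma~\ref{lem:criterion}.

Let $\x$ be a peak of $f$. By the implicit function theorem, each $f'$ in a small ball of $L$ around $f$ has a peak $\x(f')$ that depends smoothly on $f'$, with $\x(f)=\x$. We call this map the \textit{branch} through $(f,\x)$. Its derivative at $f$ is
\begin{equation}\label{eq:branch}
h\mapsto-H^{-1}\nabla h(\x),\qquad h\in L,
\end{equation}
which has rank $\rho_L(\x)\geq1$.

\begin{lemma}[Peaks]\label{lem:peak}
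Let $L$ be a nondegenerate space and let $\x$ be a peak of $f\in L$.
\begin{enumerate}[(i)]
\item Every $g\in L_\x$ satisfies $\nabla^2g(\x)=0$.
\item If $\rho_L(\x)$ is maximal among all peaks of $L$, then $L_{\x(f')}=L_\x$ for all $f'\in L$ near $f$. In particular, $\nabla^2g(\x(f'))=0$ for all such $f'$ and all $g\in L_\x$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For every $t\in\R$ we have $\nabla(f+tg)(\x)=\x$. So $H+t\nabla^2g(\x)$ is nonsingular on $\x^\perp$ for all $t$. It is negative definite there for $t=0$, and hence for all $t\in\R$. This forces $\nabla^2g(\x)$ to vanish on $\x^\perp$. Also, $\nabla^2g(\x)\x=\mathbf 0$ by Euler's identity.

(ii) By maximality and lower semicontinuity, $\rho_L(\x(f'))$ is constant on a ball around $f$. The spaces $L_{\x(f')}$ thus form a smooth family of subspaces of $L$. Take a smooth section $g$ of this family, and differentiate the identity $\nabla g(\x(f'))=\mathbf 0$ with respect to $f'$ in any direction. Denoting derivatives by dots, we get
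\[
\nabla\dot g(\x(f'))+\nabla^2g(\x(f'))\dot\x=\mathbf 0.
\]
The second term vanishes by (i), so $\dot g\in L_{\x(f')}$. A smooth family of subspaces over a ball whose sections are closed under differentiation is constant.
\end{proof}

\begin{theorem}[Third Order Tensors]\label{thm:cubic}
Every nondegenerate space $L\subseteq\Sym(\otimes^3\R^n)$ satisfies $\dim L=r(L)\leq n$.
\end{theorem}

\begin{proof}
We use induction on $\dim L$, the case $L=\{0\}$ being clear. Let $\x$ be a peak of some $f\in L$, chosen so that $m:=\rho_L(\x)$ is maximal among the peaks of $L$. Put
\[
K:=L_\x,\qquad G:=\{\nabla h(\x)\mid h\in L\},\qquad E:=H^{-1}G.
\]
Both $G$ and $E$ have dimension $m$. Both contain $\x$, because $\nabla f(\x)=\x$ and $H\x=\x$. The quadratic form of $H^{-1}$ is positive definite on $\R\x$ and negative definite on $G\cap\x^\perp$. By Lemma~\ref{lem:quasi} it is nonsingular on $G$, which means that
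\begin{equation}\label{eq:transversal}
G\cap E^\perp=\{\mathbf 0\}.
\end{equation}

Let $g\in K$. Since $g$ is cubic, $\nabla^2g(\y)$ is linear in $\y$. It vanishes along the branch through $(f,\x)$ by Lemma~\ref{lem:peak}, and so it vanishes on the image $E$ of the derivative \eqref{eq:branch}. Now $\nabla^2g(\mathbf e)$ is the Hessian of the quadratic form $\langle\nabla g,\mathbf e\rangle$. Hence $\langle\nabla g,\mathbf e\rangle\equiv0$ for all $\mathbf e\in E$, and $g$ is invariant under translations by $E$. In particular,
\begin{equation}\label{eq:translation}
\nabla g(\x+\epsilon\y)=\epsilon^2\nabla g(\y)\in E^\perp\qquad\text{for all }g\in K,\ \y\in\R^n,\ \epsilon\in\R.
\end{equation}

By induction, there is $\y$ with $\rho_K(\y)=\dim K$. For $\epsilon\neq0$, the vectors \eqref{eq:translation} then span a subspace of $E^\perp$ of dimension $\dim K$. Choose $h_1,\dots,h_m\in L$ whose gradients at $\x$ form a basis of $G$. By \eqref{eq:transversal}, the vectors $\nabla h_i(\x+\epsilon\y)$ are linearly independent modulo $E^\perp$ for small $\epsilon$. Therefore $\rho_L(\x+\epsilon\y)=m+\dim K=\dim L$ for small $\epsilon\neq0$.
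\end{proof}

Lemma~\ref{lem:peak} also shows what happens if Z-eigenvectors with Z-eigenvalue zero are required to be nondegenerate as well.

\begin{corollary}[Including the Zero Z-Eigenvalue]\label{cor:strict}
Let $L\subseteq\Sym(\otimes^k\R^n)$ be a linear space such that every Z-eigenvector of every $f\in L\setminus\{0\}$ is nondegenerate. Then $\dim L\leq n$. For odd $k$, this bound is attained.
\end{corollary}

\begin{proof}
Suppose $L\neq\{0\}$, and let $\x$ be a peak. By Lemma~\ref{lem:peak}(i), $\x/\|\x\|$ is a degenerate Z-eigenvector of every $g\in L_\x$. So $L_\x=\{0\}$ and $\dim L=\rho_L(\x)\leq n$. For odd $k$, the forms $\|\x\|^{k-1}\langle\mathbf a,\x\rangle$ with $\mathbf a\in\R^n$ restrict to linear functions on the sphere, and they attain the bound.
\end{proof}

\subsection{Spaces of Quadratic Dimension}\label{sec:construction}
In suitable coordinates, each of our examples is a diagonal form whose weights depend on further variables. The following lemma covers all of them.

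\begin{lemma}[Diagonal Forms with Variable Weights]\label{lem:model}
Let $\Omega\subseteq\R^m$ be open, and let $N:\Omega\to(0,\infty)$ be a smooth function with positive definite Hessian. Let $\ell_1,\dots,\ell_q$ be affine functions on $\R^m$, and let $j\geq3$ be an integer. Then every critical point with nonzero value of
\begin{equation}\label{eq:model}
F(\xi,\omega):=\frac{1}{N(\xi)}\sum_{i=1}^q\ell_i(\xi)\,\omega_i^{\,j}
\end{equation}
on $\Omega\times\Sph^{q-1}$ is nondegenerate.
\end{lemma}

\begin{proof}
Let $(\xi,\omega)$ be a critical point with value $\lambda\neq0$. Replacing $F$ by $-F$ if necessary, we assume $\lambda>0$. The function $NF$ is affine in $\xi$, and $\nabla_\xi F=\mathbf 0$ at the critical point. Differentiating $NF$ twice gives
\[
\nabla_\xi^2F=-\frac{\lambda}{N}\nabla^2N,
\]
which is negative definite.

Put $g_i:=\ell_i/N$ and $\Lambda:=\{i\mid\omega_i\neq0\}$. Criticality in $\omega$ means that $g_i(\xi)\omega_i^{j-1}=\lambda\omega_i$ for all $i$. So $g_i(\xi)\omega_i^{j-2}$ equals $\lambda$ for $i\in\Lambda$. It equals $0$ for $i\notin\Lambda$, since $j\geq3$. The Hessian in a direction $\eta\in\omega^\perp$ is therefore
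\[
j\sum_{i=1}^q\big((j-1)g_i(\xi)\omega_i^{j-2}-\lambda\big)\eta_i^2=j\lambda\Big((j-2)\sum_{i\in\Lambda}\eta_i^2-\sum_{i\notin\Lambda}\eta_i^2\Big).
\]
The mixed second derivative in the directions $\zeta\in\R^m$ and $\eta$ is $j\sum_i\omega_i^{j-1}\eta_i\langle\nabla g_i(\xi),\zeta\rangle$. It vanishes if $\eta$ is supported outside $\Lambda$.

The tangent space is the direct sum of
\begin{align*}
P&:=\{(\mathbf 0,\eta)\mid\eta\in\omega^\perp,\ \eta_i=0\text{ for }i\notin\Lambda\},\\
Q&:=\{(\zeta,\eta)\mid\zeta\in\R^m,\ \eta_i=0\text{ for }i\in\Lambda\}.
\end{align*}
By the formulas above, the Hessian of $F$ is positive definite on $P$ and negative definite on $Q$. Lemma~\ref{lem:quasi} completes the proof.
\end{proof}

\begin{theorem}[Large Nondegenerate Spaces]\label{thm:construction}
Each of the following families is a nondegenerate space of forms of degree $k$ in $n$ variables.
\begin{enumerate}[(a)]
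\item Let $k\geq4$ and $n=p+q$ with $p,q\geq1$. On $\R^p\times\R^q$, take the forms
\[
f(\bu,\bv)=\sum_{i=1}^q\langle\bb_i,\bu\rangle\,v_i^{k-1},\qquad\bb_i\in\R^p.
\]
This space has dimension $pq$.
\item Let $k\geq6$ and $n=p+q-1$ with $p\geq2$ and $q\geq1$. On $\R\times\R^{p-2}\times\R^q$, take the forms
\[
f(t,\z,\bv)=t\sum_{i=1}^q\big(a_it^2+t\langle\bb_i,\z\rangle+c_i\|\bv\|^2\big)v_i^{k-3},\qquad a_i,c_i\in\R,\ \bb_i\in\R^{p-2}.
\]
This space has dimension $pq$.
\item Let $k=5$ and $n=2q$ with $q\in\{1,2,4,8\}$. Let $\z\bv$ be the product in $\R^q$, viewed as the real numbers, complex numbers, quaternions or octonions. On $\R^q\times\R^q$, take the forms
\[
f(\z,\bv)=\sum_{i=1}^q\big(\langle\bb_i,\z\bv\rangle+c_i\|\bv\|^2\big)v_i^3,\qquad c_i\in\R,\ \bb_i\in\R^q.
\]
This space has dimension $q(q+1)=\lfloor(n+1)^2/4\rfloor$.
\end{enumerate}
With $p-q\in\{0,1\}$, the dimension is $\lfloor n^2/4\rfloor$ in \textup{(a)} and $\lfloor(n+1)^2/4\rfloor$ in \textup{(b)}.
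\end{theorem}

\begin{proof}
All these forms vanish where $\bv=\mathbf 0$. So it suffices to work on the part of $\Sph^{n-1}$ where $\bv\neq\mathbf 0$, and there we put $\omega:=\bv/\|\bv\|\in\Sph^{q-1}$. Nondegeneracy of a critical point is invariant under diffeomorphisms, and we will bring each form into the shape \eqref{eq:model}. The function \eqref{eq:model} vanishes identically only if all the $\ell_i$ do, so the stated dimensions will follow too.

(a) Put $\xi:=\bu/\|\bv\|$. Then $(\xi,\omega)$ is a diffeomorphism onto $\R^p\times\Sph^{q-1}$, and $\|\bv\|^{-2}=1+\|\xi\|^2$. The form becomes \eqref{eq:model} with
\[
j=k-1,\qquad\ell_i(\xi)=\langle\bb_i,\xi\rangle,\qquad N(\xi)=(1+\|\xi\|^2)^{k/2}.
\]
The Hessian of $N$ is positive definite, so Lemma~\ref{lem:model} applies.

(b) These forms also vanish where $t=0$, so we may work on the two regions $t>0$ and $t<0$. Put $\zeta:=\z/t$ and $s:=\|\bv\|^2/t^2$. On each region, $(\zeta,s,\omega)$ is a diffeomorphism onto $\R^{p-2}\times(0,\infty)\times\Sph^{q-1}$, and
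\[
t^{-2}=A(\zeta,s):=1+\|\zeta\|^2+s.
\]
Up to the sign of $t$, the form becomes \eqref{eq:model} with $\xi=(\zeta,s)$ and
\[
j=k-3,\qquad\ell_i(\xi)=a_i+\langle\bb_i,\zeta\rangle+c_is,\qquad N(\xi)=A(\zeta,s)^{k/2}s^{-(k-3)/2}.
\]
It remains to check the Hessian of $N$. Let $\alpha:=k/2$, $\beta:=(k-3)/2$, and $\phi(A,s):=A^\alpha s^{-\beta}$ for independent variables $A,s>0$. Then $\phi_A>0$, $\phi_{AA}>0$, and
\[
\det\nabla^2\phi=\alpha\beta(\alpha-\beta-1)\frac{\phi^2}{A^2s^2}>0,
\]
because $\alpha-\beta=3/2$. So $\nabla^2\phi$ is positive definite. The Hessian of $N$ in a direction $(\dot\zeta,\dot s)$ equals
\[
\langle\mathbf w,\nabla^2\phi\,\mathbf w\rangle+2\phi_A\|\dot\zeta\|^2,\qquad\text{where }\mathbf w:=\big(2\langle\zeta,\dot\zeta\rangle+\dot s,\ \dot s\big).
\]
This is positive unless $\dot\zeta=\mathbf 0$ and $\dot s=0$. So Lemma~\ref{lem:model} applies.

(c) Put $\xi:=\z\bv/\|\bv\|^2=\z\omega/\|\bv\|$. Right multiplication by the unit vector $\omega$ is an orthogonal map of $\R^q$. Hence $(\xi,\omega)$ is a diffeomorphism onto $\R^q\times\Sph^{q-1}$, and $\|\bv\|^{-2}=1+\|\xi\|^2$. The form becomes \eqref{eq:model} with
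\[
j=3,\qquad\ell_i(\xi)=\langle\bb_i,\xi\rangle+c_i,\qquad N(\xi)=(1+\|\xi\|^2)^{5/2},
\]
and Lemma~\ref{lem:model} applies once more.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Fourth Order Tensors of Dimension Three}\label{sec:quartic}
The formula of Theorem~\ref{thm:main}(ii) gives the value $4$ for $n=3$. We now show that it does not extend to order four.

\begin{proposition}[Ternary Quartics]\label{prop:quartic}
We have $d(3,4)=3$.
\end{proposition}

\begin{proof}
Call a point $[\x]$ of the real projective plane a \textit{triple point} of a ternary quartic $g$ if $\nabla^2g(\x)=0$. If $[1:0:0]$ and $[0:1:0]$ are triple points, then $g$ has degree at most one in each of $x_1$ and $x_2$, so $x_3^2$ divides $g$. Thus the square of the line through any two triple points divides $g$. By degree, the triple points of a nonzero quartic are collinear. If at least three of them lie on a line $z=0$, then the quadratic form $g/z^2$ vanishes at them, so $z^3$ divides $g$.

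By \eqref{eq:diagonal}, it suffices to rule out a nondegenerate space $L$ of dimension four. Let $m\in\{1,2,3\}$ be the maximum of $\rho_L$ over the peaks of $L$, attained at a peak $\x$ of $f\in L$.

Suppose $m=3$. The branch through $(f,\x)$ covers an open subset of $\R^3$, on which every member of $L_\x$ vanishes by Lemma~\ref{lem:peak}. So $L_\x=\{0\}$ and $\dim L=3$, a contradiction.

Suppose $m=1$. Then $L_\y=\{g\in L\mid g(\y)=0\}$ for every peak $\y$. No nonzero member of $L$ vanishes at all peaks. So there are peaks $\y_1,\dots,\y_4$ and forms $g_1,\dots,g_4\in L$ with $g_i(\y_j)=\delta_{ij}$. The points $[\y_j]$ are distinct, and $[\y_j]$ is a triple point of $g_i$ for $j\neq i$ by Lemma~\ref{lem:peak}(i). Hence any three of them, and so all four, lie on a line. The form $g_1$ vanishes on this line, contrary to $g_1(\y_1)=1$.

Suppose $m=2$. We identify linear forms with vectors through the inner product. The branch through $(f,\x)$ has rank two, so it yields infinitely many common triple points of the members of $L_\x$. Hence $L_\x=z^3M$ for a linear form $z$ of norm one and a two-dimensional space $M$ of linear forms. Let $\y$ be a peak of some $z^3\ell$ with $\ell\in M$. Then $z(\y)\neq0$. If $z^3\ell'$ has zero gradient at $\y$, then $\ell'(\y)=0$ by Euler's identity, and so $\ell'=0$. Thus $L_\x\cap L_\y=\{0\}$ and $\rho_L(\y)=2$. The same reasoning as for $\x$ gives $L_\y=w^3M'$ with $\|w\|=1$ and $\dim M'=2$, and
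\[
L=z^3M\oplus w^3M'.
\]

By Lemma~\ref{lem:peak}(ii), the branch through $(z^3\ell,\y)$ lies in the plane $w=0$. For $\ell'\in M$ near $\ell$, let $\y'$ be the peak of $z^3\ell'$ on this branch. The equations $\nabla(z^3\ell')(\y')=\y'$ and $4z(\y')^3\ell'(\y')=\|\y'\|^2$ give
\[
4z(\y')\,\y'=3\|\y'\|^2z+4z(\y')^4\ell'.
\]
So $[\y']$ determines $[\ell']$, and infinitely many points $[\y']$ occur. Taking the inner product with a normal vector $\nu\neq\mathbf 0$ of $M$, we find that the quadratic identity
\[
4z(\y')\,\nu(\y')=3\|\y'\|^2\langle z,\nu\rangle
\]
holds at these points, and hence on the whole plane $w=0$. On this plane, $z$ has a nontrivial zero but does not vanish identically. So $\langle z,\nu\rangle=0$, and $\nu$ is a multiple of $w$. Thus $z\perp w$ and $M=w^\perp$.

By Lemma~\ref{lem:peak}(i), $\x$ is also a peak of the component of $f$ in $w^3M'$. We may therefore exchange the roles of $\x$ and $\y$, and obtain $M'=z^\perp$. In orthonormal coordinates $(u,z,w)$, the space $L$ consists of the forms
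\[
g=a_1uz^3+b_1z^4+a_2uw^3+b_2w^4.
\]
The point $(2,1,1)$ is fixed by $\nabla g$ if $a_1+a_2=2$ and $6a_i+4b_i=1$ for $i=1,2$. At this point we then have
\[
\det(\nabla^2g-I)=\det\begin{bmatrix}-1&3a_1&3a_2\\3a_1&2-6a_1&0\\3a_2&0&2-6a_2\end{bmatrix}=108a_1a_2-52.
\]
There are real numbers $a_1,a_2$ with sum $2$ and product $13/27$. This contradicts Lemma~\ref{lem:criterion}.
\end{proof}

\section{Singular Vector Tuples}\label{sec:singular}
Let $n_1\geq\dots\geq n_k\geq2$. A \textit{singular vector tuple} of $\mathcal A\in\R^{n_1}\otimes\dots\otimes\R^{n_k}$ is a critical point of
\[
f_{\mathcal A}(\x_1,\dots,\x_k):=\langle\mathcal A,\x_1\otimes\dots\otimes\x_k\rangle
\]
on $\Sph:=\Sph^{n_1-1}\times\dots\times\Sph^{n_k-1}$. It is called \textit{nonzero} if the critical value is nonzero, and \textit{nondegenerate} if it is a nondegenerate critical point. A linear space of such tensors is \textit{nondegenerate} if every nonzero singular vector tuple of each of its members is nondegenerate. Let $D(n_1,\dots,n_k)$ be the largest dimension of such a space.

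We may also regard $f_{\mathcal A}$ as a form of degree $k$ on $\R^n$, where $n:=n_1+\dots+n_k$. Up to a constant factor, this is the symmetric embedding of Ragnarsson and Van Loan \cite{RV-13}.

\begin{lemma}[Symmetric Embedding]\label{lem:embedding}
A linear space $\mathcal L\subseteq\R^{n_1}\otimes\dots\otimes\R^{n_k}$ is nondegenerate if and only if $L:=\{f_{\mathcal A}\mid\mathcal A\in\mathcal L\}$ is nondegenerate in the sense of Definition~\ref{def:space}. Moreover, $r(L)\leq n-k+1$.
\end{lemma}

\begin{proof}
The form $f_{\mathcal A}$ vanishes if one of the $k$ blocks of variables is zero. The rest of $\Sph^{n-1}$ is parametrized diffeomorphically by $(\sqrt{s_1}\,\x_1,\dots,\sqrt{s_k}\,\x_k)$, where $(\x_1,\dots,\x_k)\in\Sph$ and $(s_1,\dots,s_k)$ lies in the open standard simplex. Where $f_{\mathcal A}\neq0$, replacing $f_{\mathcal A}$ by $\log|f_{\mathcal A}|$ changes neither the critical points nor their nondegeneracy. In these coordinates, the latter function is
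\[
\frac12\sum_{i=1}^k\log s_i+\log|f_{\mathcal A}(\x_1,\dots,\x_k)|.
\]
The two summands depend on separate variables. The first has exactly one critical point on the simplex, and it is nondegenerate. This proves the equivalence.

By multilinearity, the gradient of $f_{\mathcal A}$ at $(\x_1,\dots,\x_k)\in\R^n$ is orthogonal to $(c_1\x_1,\dots,c_k\x_k)$ whenever $c_1+\dots+c_k=0$. At a generic point these vectors form a space of dimension $k-1$. Hence $r(L)\leq n-k+1$.
\end{proof}

\begin{theorem}[Nondegenerate Spaces of Nonsymmetric Tensors]\label{thm:singular}
Let $n_1\geq\dots\geq n_k\geq2$. If $k=3$, then
\[
n_1+n_2+n_3-6\leq D(n_1,n_2,n_3)\leq n_1+n_2+n_3-2.
\]
If $k\geq4$, then
\[
n_1n_4\leq D(n_1,\dots,n_k)\leq\Big\lfloor\frac{(n_1+\dots+n_k-k+2)^2}{4}\Big\rfloor.
\]
\end{theorem}

\begin{proof}
The upper bounds follow from Lemma~\ref{lem:embedding} and Theorems~\ref{thm:cubic} and \ref{thm:upper}.

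For $k=3$, consider the tensors
\[
\mathbf a\otimes\mathbf e_1\otimes\mathbf e_1+\mathbf e_1\otimes\bb\otimes\mathbf e_2+\mathbf e_2\otimes\mathbf e_2\otimes\mathbf c,
\]
where $\mathbf a$, $\bb$ and $\mathbf c$ are orthogonal to the first two standard basis vectors $\mathbf e_1,\mathbf e_2$ of their spaces. They form a linear space of dimension $n_1+n_2+n_3-6$, and each of them is orthogonally decomposable. The nonzero singular vector tuples of an orthogonally decomposable tensor of order at least three are nondegenerate \cite[Proposition~6.5]{HL-18}. This gives the lower bound.

For $k=4$, put $q:=n_4$ and consider the multilinear forms
\begin{equation}\label{eq:four}
f(\bu,\alpha,\beta,\gamma)=\sum_{i=1}^q\ell_i(\bu)\,\alpha_i\beta_i\gamma_i,
\end{equation}
where the $\ell_i$ are arbitrary linear forms on $\R^{n_1}$. They make up a space of dimension $n_1n_4$. By Lemmas~\ref{lem:embedding} and \ref{lem:criterion}, it suffices to show that $H=\nabla^2f-I$ is nonsingular at every fixed point of $\nabla f$. At such a point,
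\[
\ell_i(\bu)\,(\beta_i\gamma_i,\ \alpha_i\gamma_i,\ \alpha_i\beta_i)=(\alpha_i,\beta_i,\gamma_i)\qquad\text{for }i=1,\dots,q.
\]
The diagonal block of $H$ in the variables $\bu$, and in the variables that do not occur in $f$, is $-I$. Different triples $(\alpha_i,\beta_i,\gamma_i)$ are not coupled with each other in $H$.

If one entry of a triple is zero, then all three are. The corresponding block of $H$ is then $-I$, and it is not coupled with $\bu$. Otherwise $\alpha_i^2=\beta_i^2=\gamma_i^2=\ell_i(\bu)\alpha_i\beta_i\gamma_i\neq0$. In this case the block is $\sigma_i\sigma_i^{\mathsf T}-2I$, where $\sigma_i\in\{-1,1\}^3$ is the sign vector of the triple. It has the eigenvalue $1$ on $\R\sigma_i$ and $-2$ on $\sigma_i^\perp$. Since $(\beta_i\gamma_i,\alpha_i\gamma_i,\alpha_i\beta_i)$ is a multiple of $\sigma_i$, the plane $\sigma_i^\perp$ is not coupled with $\bu$. Thus $H$ is positive definite on the span $P$ of the vectors $\sigma_i$, each placed in its own block, and negative definite on $P^\perp$. By Lemma~\ref{lem:quasi}, $H$ is nonsingular.

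For $k>4$, multiply \eqref{eq:four} by the first coordinates of $\x_5,\dots,\x_k$. The logarithm of the absolute value of this product is a sum of functions of separate groups of variables. A coordinate function has only nondegenerate critical points on a sphere, so the resulting space is again nondegenerate.
\end{proof}

\section{Conclusions}\label{sec:final}
The nondegeneracy theorems for orthogonally decomposable tensors in \cite{HL-18,H-21} hold on entire linear spaces, and we have studied how far this property can extend. For symmetric tensors of order three, no nondegenerate space is larger than the diagonal one. From order four on, there are nondegenerate spaces whose dimension is quadratic in $n$. In every order $k\geq3$, a linear space of symmetric tensors of dimension greater than $\lfloor(n+1)^2/4\rfloor$ contains a tensor with a degenerate nonzero Z-eigenvector, and this threshold is exact from order six on.

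Two questions remain. The first is the exact value of $d(n,4)$ and $d(n,5)$ for general $n$, where our bounds differ by $\lceil n/2\rceil$. In particular, we do not know whether the upper bound is attained in order five for any $n\geq3$ other than $4$, $8$ and $16$. The second is the exact value of $D(n_1,\dots,n_k)$. Theorem~\ref{thm:singular} determines it up to an additive constant in order three, and up to a factor depending only on $k$ for cubical tensors of higher order.

\end{document}
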